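# Data-Dependent Embeddings of Edit Distance That Preserve Most Distances

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The edit distance $\mathrm{ed}(x,y)$ is the length of a shortest sequence of insertions, deletions and substitutions that turns $x$ into $y$. Andoni, Deza, Gupta, Indyk and Raskhodnikova [ADG+03] asked how well this metric embeds into normed spaces, with a view to similarity search in sequence databases. They proved a distortion lower bound of $3/2$ for $l_1$. They noted that polylogarithmic distortion is possible when block moves are allowed [CM02]. They also suspected that expansion, the usual source of stronger lower bounds, would not settle the question.

The worst case is now understood. For strings of length $d$, Khot and Naor [KN06] proved a super-constant lower bound for $l_1$, and Krauthgamer and Rabani [KR09] raised it to $\Omega(\log d)$. Ostrovsky and Rabani [OR07] achieved distortion $2^{O(\sqrt{\log d\log\log d})}$. A recent preprint [Ope26] shows that this is optimal up to the constant in the exponent.

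In this paper we show that far smaller distortion is possible if the embedding may depend on the database and may contract a small fraction of the distances. Let $X$ be the set of strings of length at most $d$ over an alphabet of at most $d$ letters. Let the database be an arbitrary distribution $\mu$ on $X$. We prove the following.

- There is an embedding of $X$ into $l_1$ that expands no distance and, for **every** query $x\in X$, preserves the distances from $x$ to all but an $\eta$ fraction of the database within a factor $O(\log d\cdot\log(d/\eta))$. Its dimension and evaluation time are polynomial in $d/\eta$ (Theorem 3.1).
- If the $l_1$ distance is replaced by an inner product $\langle F(x),G(y)\rangle$, the same guarantee holds with factor $3+\epsilon$. For fixed $\epsilon$ and polynomially small $\eta$, the dimension is $2^{O(\log^4 d)}$ (Theorem 4.1).
- The constant 3 is tight. For $\eta=d^{-3}$, an alphabet of $O(\sqrt{\log d})$ letters, and the bounds on $F,G$ given in Theorem 4.1, any fixed factor below 3 requires dimension $2^{2^{\Omega(\log^{1/6}d)}}$ for some $\mu$ (Theorem 5.1).

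Since no distance is overestimated, a search in the embedded database misses no close string, and at most an $\eta$ fraction of the database appears much closer than it is.

These results also confirm the suspicion of [ADG+03]. No edge-expansion argument, on any weighted graph of strings, can prove a distortion bound above $O(\log^2 d)$ (Corollary 6.1). The proof in [KR09] is such an argument for the uniform distribution. It shows that the factor in our first result must be $\Omega(\log d)$ even for $\eta=1/2$.

Our guarantee is a pointwise form of Rabinovich's average distortion [Rab08]. Related data-dependent results are known for normed spaces [ANN+18, Nao21] and for the earth mover's distance [JWZ24], and [KNT21] explains their use in near neighbor search. For edit distance with arbitrary $\mu$, we know of no published bound for $l_1$ better than that of [OR07].

Embeddings with slack exist for all metrics [ABC+05], but they may stretch the exceptional pairs. If stretching is forbidden, a bounded-degree expander on $2^d$ points requires a factor $\Omega(d)$ even for $\eta=1/2$ [LLR95]. The proofs must therefore use the structure of strings.

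## 2 A dictionary for the database

Throughout, $d\ge2$, $0<\eta<1$, logarithms are binary, and $L=\lceil\log d\rceil+1$. Substrings and factors may be empty. We use three standard facts, obtained by concatenating or cutting alignments.

- **(E1)** $\mathrm{ed}(a'a'',b'b'')\le \mathrm{ed}(a',b')+\mathrm{ed}(a'',b'')$.
- **(E2)** Given $x=x_1\cdots x_T$ and $y$, there is a factorization $y=y_1\cdots y_T$ with $\sum_i\mathrm{ed}(x_i,y_i)=\mathrm{ed}(x,y)$.
- **(E3)** If $\mathrm{ed}(x,z)\le T$, there are factorizations $x=x_1\cdots x_T$ and $z=z_1\cdots z_T$ with $\mathrm{ed}(x_i,z_i)\le1$ for all $i$.

A *dictionary* is a finite set $W$ of strings that contains the empty string and all single letters. Put
$$\rho(a)=\min_{w\in W}\mathrm{ed}(a,w),\qquad C=\{ww':w,w'\in W\}.$$
We call $c\in C$ *useful* for $y$ if some substring $a$ of $y$ satisfies $\mathrm{ed}(a,c)<\rho(a)$. We grow the dictionary by merging pairs of words, in the spirit of the compression method of Larsson and Moffat [LM00].

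**Lemma 2.1.** *There is a dictionary of at most $3d^3/\eta$ words, each of length at most $2d$, such that every $c\in C$ is useful for $y\sim\mu$ with probability at most $\eta/2$.*

**Proof:** Start with the empty string and the letters. While some $c\in C$ is useful with probability greater than $\eta/2$, add it to $W$ and update $\rho$ and $C$.

Consider the potential $\mathbb E_{y\sim\mu}\sum_a\rho(a)$, where $a$ ranges over the substrings of $y$. It is at most $d^3$, because $\rho(a)\le|a|$. Adding $c$ increases no value of $\rho$, and it lowers the sum by at least 1 whenever $c$ is useful for $y$. So there are at most $2d^3/\eta$ steps. Finally, a useful word satisfies $\mathrm{ed}(a,c)<|a|\le d$ for some $a$, so its length is less than $2d$. ∎

## 3 Embedding into $l_1$

**Theorem 3.1.** *For every distribution $\mu$ on $X$ and every $\eta$, there are a map $f:X\to l_1$ of dimension $(d/\eta)^{O(1)}$ and a number $\alpha=O(\log d\cdot\log(d/\eta))$ such that:*

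1. *$\|f(x)-f(y)\|_1\le \mathrm{ed}(x,y)$ for all $x,y\in X$;*
2. *for every $x\in X$, $\ \Pr_{y\sim\mu}\big[\|f(x)-f(y)\|_1\ge \mathrm{ed}(x,y)/\alpha\big]\ge1-\eta$.*

*If $\mu$ is given as a list of $n$ weighted strings, then $f$ is constructed deterministically with $n(d/\eta)^{O(1)}$ operations. It is evaluated with $(d/\eta)^{O(1)}$ operations, counting arithmetic and roots as single operations.*

We use a rescaled Mazur map, as in [KNT21]. The appendix proves the following standard estimate.

**Lemma 3.2.** *Let $p\ge2$ and $K\le2^p$. For nonnegative $u\in\mathbb R^K$, put $M(u)_c=u_c^p/\|u\|_p^{p-1}$, with $M(0)=0$. Then $M(u)$ has the same support as $u$, and*
$$\|u\|_\infty\le\|M(u)\|_1\le2\|u\|_\infty,\qquad \|M(u)-M(v)\|_1\le4p\|u-v\|_\infty .$$

**Proof of Theorem 3.1:** Take $W$ from Lemma 2.1 and let $p=\lceil2\log|W|\rceil=O(\log(d/\eta))$. We combine two maps. The first handles queries far from the dictionary, and the second handles queries close to it.

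For a string $a$, define vectors indexed by $c\in C$:
$$\psi(a)_c=\max\{\rho(a)-\mathrm{ed}(a,c),\,0\},\qquad \phi(a)=M(\psi(a)).$$
Each coordinate of $\psi$ is 2-Lipschitz and at most $|a|$. Hence
$$\|\phi(a)-\phi(b)\|_1\le8p\,\mathrm{ed}(a,b),\qquad\|\phi(a)\|_1\le2|a|.\tag{1}$$

For $j\in\mathbb Z$, let the *window* $x[j,\ell]$ consist of the letters of $x$ in positions $j,\dots,j+\ell-1$, ignoring positions outside $x$. Define
$$f_1(x)=\sum_{i=1}^L2^{-i}\sum_{j\in\mathbb Z}\phi\big(x[j,2^i]\big).$$
Empty windows contribute zero, so the sum is finite.

**Claim 1.** *The map $f_1$ has the following properties.*

1. *$\|f_1(x)-f_1(y)\|_1\le17pL\,\mathrm{ed}(x,y)$ for all strings $x,y$.*
2. *$\|f_1(x)\|_1\ge\rho(x)/2$ for all $x\in X$.*
3. *For every $x\in X$, $\ \Pr_{y\sim\mu}\big[\|f_1(x)-f_1(y)\|_1\ge\rho(x)/4\big]\ge1-\eta$.*

For the first property it suffices to consider one edit. Fix $\ell=2^i$. A substitution changes $\ell$ windows, each by one edit.

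Suppose next that $y$ is obtained from $x$ by inserting a letter at position $k$. Then $y[j,\ell]=x[j,\ell]$ for $j\le k-\ell$, and $y[j,\ell]=x[j-1,\ell]$ for $j>k$. For the $\ell-1$ values $k-\ell<j<k$, the windows $x[j,\ell]$ and $y[j,\ell]$ are within distance 2. Only $y[k,\ell]$ is left unpaired.

By (1), in both cases the inner sum changes by at most $16p(\ell-1)+2\ell\le17p\ell$. Deletions are symmetric. Summing over $i$ gives the first property.

For the second property, let $a=a'a''$. The dictionary words nearest to $a'$ and $a''$ concatenate to a word of $C$. So (E1) gives
$$\|\phi(a)\|_1\ge\|\psi(a)\|_\infty\ge\rho(a)-\rho(a')-\rho(a'').$$
Apply this to $x[j,2^i]=x[j,2^{i-1}]\,x[j+2^{i-1},2^{i-1}]$, and put $R_i=2^{-i}\sum_j\rho(x[j,2^i])$. All the vectors are nonnegative, so their norms add:
$$\|f_1(x)\|_1\ge\sum_{i=1}^L(R_i-R_{i-1})=R_L-R_0.$$
Here $R_0=0$, since $W$ contains the letters. Also $2^L\ge2d$, so at least $2^{L-1}$ of the windows $x[j,2^L]$ equal $x$. Thus $R_L\ge\rho(x)/2$.

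For the third property, note that $f_1(y)_c>0$ only if $c$ is useful for $y$. By Lemma 2.1, the expected mass of $f_1(x)$ on the support of $f_1(y)$ is at most $(\eta/2)\|f_1(x)\|_1$. By Markov's inequality, with probability at least $1-\eta$, half or more of the mass of $f_1(x)$ lies outside this support. The second property now proves the claim.

For each of the $L$ values $R=\frac12,1,2,\dots,2^{L-2}$, apply $M$ to the vector
$$\big(\max\{R-\mathrm{ed}(x,w),\,0\}\big)_{w\in W}.$$
Let $f_2(x)$ be the concatenation of the resulting $L$ blocks.

**Claim 2.** *For all $x,y\in X$:*

1. *$\|f_2(x)-f_2(y)\|_1\le4pL\,\mathrm{ed}(x,y)$;*
2. *if $\rho(x)\le\mathrm{ed}(x,y)/8$, then $\|f_2(x)-f_2(y)\|_1\ge\mathrm{ed}(x,y)/8$.*

The first property follows from Lemma 3.2. For the second, let $k=\mathrm{ed}(x,y)\ge1$ and choose $R$ with $k/4<R\le k/2$. By the triangle inequality, the corresponding blocks of $f_2(x)$ and $f_2(y)$ have disjoint supports. The block of $f_2(x)$ has norm at least $R-\rho(x)\ge k/8$.

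Now let $f=(f_1,f_2)/(21pL)$. This map expands no distance. If $\rho(x)\le\mathrm{ed}(x,y)/8$ we use Claim 2, and otherwise the third part of Claim 1. The theorem follows with $\alpha=672pL$. The time bounds are immediate from the constructions. ∎

## 4 Constant distortion via inner products

The embedding above pays for each of its $L$ levels separately. Inner products let us avoid this loss.

**Theorem 4.1.** *For every distribution $\mu$ on $X$ and all $\epsilon,\eta\in(0,1)$, there are maps $F,G:X\to\mathbb R^K$ with*
$$\log K=O\!\left(\epsilon^{-2}\log^2d\,\log^2\frac d{\epsilon\eta}\right),\qquad\|F(x)\|_1\le2d,\qquad\|G(y)\|_\infty\le9d,$$
*such that:*

1. *$\langle F(x),G(y)\rangle\le\mathrm{ed}(x,y)$ for all $x,y\in X$;*
2. *for every $x\in X$, $\ \Pr_{y\sim\mu}\big[\langle F(x),G(y)\rangle\ge\mathrm{ed}(x,y)/(3+\epsilon)\big]\ge1-\eta$.*

**Proof:** Draw a *pool* of $N=\lceil(d/(\epsilon\eta))^{C_0}\rceil$ independent strings from $\mu$, where $C_0$ is a large absolute constant. Let $S$ be the set of their substrings, so $|S|\le2Nd^2$.

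For each $x$ we construct a function $A_x(y)\le\mathrm{ed}(x,y)$ that is a sum of terms with short descriptions. These terms will be the coordinates of $G$.

If $x$ is in the pool, take $A_x(y)=\mathrm{ed}(x,y)$. Otherwise, let $z$ be a nearest pool string, and let $T\ge2$ be a power of two with $\mathrm{ed}(x,z)\le T\le2\,\mathrm{ed}(x,z)$. Factor $x$ and $z$ as in (E3).

Consider the complete binary tree of dyadic intervals $I\subseteq\{1,\dots,T\}$. It has at most $L$ levels of internal nodes. We write $I',I''$ for the children of $I$, and $x_I,z_I$ for the concatenations of the factors indexed by $I$. Define the symmetric function
$$k_I(a,b)=\max\big\{\mathrm{ed}(a,b),\ \mathrm{ed}(a,z_I)+\mathrm{ed}(b,z_I)-2|I|\big\}.$$
By (E1) and the triangle inequality,
$$k_I(a'a'',b'b'')\le k_{I'}(a',b')+k_{I''}(a'',b''),\tag{2}$$
$$k_I(a,b)\le\mathrm{ed}(a,x_I)+\mathrm{ed}(b,x_I),\tag{3}$$
$$\mathrm{ed}(a,z_I)-2|I|\le k_I(a,b)-\mathrm{ed}(b,z_I)\le\mathrm{ed}(a,z_I).\tag{4}$$

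Suppose we are given a distribution $\nu_I$ on $S$ for each internal node, and a distribution $\nu_0$ on the pool. Put
$$g_I(a)=\begin{cases}\mathrm{ed}(a,x_I)&\text{if $I$ is a leaf,}\\ \mathbb E_{b\sim\nu_I}\big[k_I(a,b)-\mathrm{ed}(b,z_I)\big]&\text{otherwise.}\end{cases}$$
For internal $I$, put
$$s_I(a',a'')=g_{I'}(a')+g_{I''}(a'')-g_I(a'a'').$$
Let $\theta_I(y)$ be the minimum of $s_I(a',a'')$ over all pairs such that $a'a''$ is a substring of $y$. Finally, define
$$U(y)=g_{\rm root}(y)+\sum_{I\text{ internal}}\theta_I(y),\qquad V(y)=\mathbb E_{b\sim\nu_0}\big[\mathrm{ed}(x,b)-\mathrm{ed}(y,b)\big],$$
and $A_x=(2U+V)/3$.

**Claim 3.** *For any choice of the distributions, $A_x(y)\le\mathrm{ed}(x,y)$ for all $y$.*

The triangle inequality gives $V(y)\le\mathrm{ed}(x,y)$. To bound $U$, factor $y$ as in (E2) and use $\theta_I(y)\le s_I(y_{I'},y_{I''})$. The resulting sum telescopes to $\sum_i\mathrm{ed}(x_i,y_i)=\mathrm{ed}(x,y)$.

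**Claim 4.** *The distributions can be chosen so that $A_x(y)\ge\mathrm{ed}(x,y)/3$ for every pool string $y$.*

Consider a zero-sum game. The maximizer chooses $\nu_0$ and the $\nu_I$. The minimizer chooses a distribution $\sigma$ on the pool and, for each internal $I$, a distribution $\tau_I$ on pairs $(a',a'')$ with $a'a''\in S$. The payoff is
$$2\Psi+\mathbb E_{y\sim\sigma}\big[V(y)-\mathrm{ed}(x,y)\big],\qquad\text{where }\ \Psi=\mathbb E_\sigma g_{\rm root}+\sum_{I\text{ internal}}\mathbb E_{\tau_I}s_I.$$
It is affine in each player's choice. We show that the maximizer has a reply with nonnegative payoff to every choice of the minimizer.

Let $\sigma_{\rm root}=\sigma$. For internal $I$, let $\sigma_{I'},\sigma_{I''}$ be the marginals of $\tau_I$, and let $\bar\sigma_I$ be the law of $a'a''$ under $\tau_I$. The reply is
$$\nu_I=(\sigma_I+\bar\sigma_I)/2,\qquad\nu_0=\sigma.$$
Write $Q_I(\pi)=\frac12\mathbb E\,k_I(a,b)$, where $a,b$ are drawn independently from $\pi$. For internal $I$, the symmetry of $k_I$ gives
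$$\mathbb E_{\sigma_I}g_I-\mathbb E_{\bar\sigma_I}g_I=Q_I(\sigma_I)-Q_I(\bar\sigma_I).$$
For leaves, (3) gives $\mathbb E_{\sigma_I}g_I\ge Q_I(\sigma_I)$. Grouping the terms of $\Psi$ by node, we obtain
$$\Psi\ge Q_{\rm root}(\sigma)+\sum_{I\text{ internal}}\big[Q_{I'}(\sigma_{I'})+Q_{I''}(\sigma_{I''})-Q_I(\bar\sigma_I)\big].$$
Each bracket is nonnegative, by (2) applied to two independent samples from $\tau_I$. Hence $2\Psi\ge\mathbb E_{a,b\sim\sigma}\,\mathrm{ed}(a,b)$. Since $\nu_0=\sigma$, the other term of the payoff equals $-\mathbb E_{a,b\sim\sigma}\,\mathrm{ed}(a,b)$. So the payoff is nonnegative.

By the minimax theorem, one choice of the maximizer gives a nonnegative payoff against every choice of the minimizer. Concentrate $\sigma$ on $y$, and each $\tau_I$ on a pair attaining $\theta_I(y)$. The payoff is then $3A_x(y)-\mathrm{ed}(x,y)$, which proves the claim.

**Claim 5.** *Let $\delta=\epsilon/(52L)$ and $m=\lceil2\delta^{-2}\ln(8Nd^2)\rceil$. The distributions can be chosen uniform on multisets of size $m$, so that $A_x(y)\ge\mathrm{ed}(x,y)/(3+\epsilon)$ for every pool string $y$.*

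We replace each distribution from Claim 4 by $m$ samples, as in [LY94]. By (4) and Hoeffding's inequality, $g_I(a)$ changes by more than $\delta|I|$ with probability at most $2e^{-m\delta^2/2}<1/|S|$. So for each $I$, some sample keeps the change at most $\delta|I|$ for all $a\in S$.

Likewise, $|\mathrm{ed}(x,b)-\mathrm{ed}(y,b)|\le\mathrm{ed}(x,y)$. So some sample from $\nu_0$ changes $V(y)$ by at most $\delta\,\mathrm{ed}(x,y)$ for all pool strings $y$.

For such $y$, each $\theta_I(y)$ changes by at most $2\delta|I|$, and $U(y)$ changes by at most $\delta T+2\delta TL\le3\delta TL$. The choice of $z$ gives $T\le2\,\mathrm{ed}(x,y)$. Therefore
$$3A_x(y)\ge(1-13\delta L)\,\mathrm{ed}(x,y)=(1-\epsilon/4)\,\mathrm{ed}(x,y).$$
The claim follows because $(1-\epsilon/4)(3+\epsilon)\ge3$.

We pass from the pool to $\mu$ by sample compression [LW86]. The function $A_x$ is described by $x$, $T$, the pool index of $z$, the two factorizations, and $Tm\le2dm$ samples. Each sample is given by a pool index and two endpoints. There are $2^{O(dm\log(Nd))}$ descriptions in total, over all $x$.

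Fix a description and condition on the at most $2dm+1$ pool strings that it names. If it is well formed, it now determines a function $A_x$. Suppose the set $\{y:A_x(y)<\mathrm{ed}(x,y)/(3+\epsilon)\}$ has measure greater than $\eta$. Then the remaining pool strings all avoid this set with probability at most $e^{-\eta(N-2dm-1)}$.

For large $C_0$, a union bound gives a pool for which this happens for no description. Fix that pool. By Claim 5, every $A_x$ then has the accuracy required in the second assertion.

It remains to count coordinates. Each $A_x$ is a linear combination of the constant 1, distances to pool strings, $g_{\rm root}$, and the $\theta_I$. Each function of the last two kinds is determined by $|I|$, by $O(m)$ elements of $S$, and by at most two single edits, which produce the leaf strings $x_i$ from $z_i$. So only $K=(Nd)^{O(m)}$ functions occur over all $x$.

Let $G(y)$ list their values at $y$, and let $F(x)$ list their coefficients in $A_x$. By (4), every $g_I$ takes values in $[-4d,d]$ on $X$, so $\|G(y)\|_\infty\le9d$. Also $\|F(x)\|_1\le(2T+d+1)/3\le2d$ when $x$ is outside the pool, and $\|F(x)\|_1=1$ otherwise. ∎

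## 5 Hard subsets: the factor 3 is tight

**Theorem 5.1.** *Fix $\epsilon\in(0,1)$, let $d$ be sufficiently large, and let $\eta=d^{-3}$. There is a distribution $\mu$ on strings of length at most $d$, over $O(\sqrt{\log d})$ letters, with the following property. If $F,G$ satisfy the norm bounds and both assertions of Theorem 4.1 with $3-\epsilon$ in place of $3+\epsilon$, then $\log K\ge2^{\Omega_\epsilon(\log^{1/6}d)}$.*

Like the $K_{2,n}$ example of [ADG+03], the construction uses the fact that a periodic string is cheap to shift. We nest such shifts, as in [AKO10], to simulate the sum-check protocol [LFKN92] for inner product [AW09]. Interactive proofs were previously turned into string problems in [CGL+19].

Consider a game of $h$ rounds with two players and a prover. In each round, the first player receives a fresh uniform bit. The rounds have two types, fixed in advance:

- In a *public* round, the second player receives the same bit.
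- In a *shared* round, the prover first chooses a bit $s$, knowing the inputs and all earlier bits. The second player receives the first player's bit plus $s$ modulo 2. Thus the players hold additive shares of $s$.

At the end, the players output bits according to tables $u,v:\{0,1\}^h\to\{0,1\}$, indexed by the bits they received. Let $\mathrm{val}(u,v)$ be the least probability of unequal outputs that the prover can achieve. If $u_0,u_1$ denote the subtables given by the first bit, then
$$\mathrm{val}(u,v)=\min_s\tfrac12\big(\mathrm{val}(u_0,v_s)+\mathrm{val}(u_1,v_{1-s})\big),$$
where only $s=0$ is allowed in a public round.

**Lemma 5.2.** *For $0<\delta<1$, there are a scale $\lambda\ge2^h$ and an encoding $u\mapsto\hat u$ by strings of length $2^{O(h^2+h\log(1/\delta))}$ over $h+2$ letters, such that*
$$\lambda\,\mathrm{val}(u,v)\le\mathrm{ed}(\hat u,\hat v)\le\lambda\big(\mathrm{val}(u,v)+h\delta\big).$$

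**Proof:** We encode tables for the last $i$ rounds by induction on $i$. The strings have a common length $n_i$ and pairwise distances at most $n_i/2$. They satisfy the stated bounds with scale $\lambda_i$ and error $i\delta$. For $i=0$, encode a bit by that bit followed by 0, so $n_0=2$ and $\lambda_0=1$.

For the inductive step, write $n=n_{i-1}$, take a new letter $\#$, and put $[a]=\#^{2n}a\,\#^{2n}$. Define
$$\hat u=\big([\hat u_0][\hat u_1]\big)^{R_i},$$
where $R_i=1$ for a public round and $R_i=\lceil2\cdot5^h/\delta\rceil$ for a shared round. Put $\lambda_i=2R_i\lambda_{i-1}$. Then $n_i=10R_in$ and $n_i/\lambda_i=2\cdot5^i$. Distances are at most $n_i/5$, since the new letter occupies the same positions in all strings.

Let $B$ be the minimum of $\mathrm{ed}(\hat u_0,\hat v_s)+\mathrm{ed}(\hat u_1,\hat v_{1-s})$ over the allowed $s$. Note that $B\le n$.

Aligning the pieces gives $\mathrm{ed}(\hat u,\hat v)\le R_iB$ if the minimum is attained at $s=0$. Otherwise, we first move one piece of $\hat v$ from its front to its end. This costs at most an extra $10n\le\delta\lambda_i$.

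For the lower bound, use (E2) to cut $\hat v$ along the $2R_i$ pieces of $\hat u$. Suppose a piece $[a]$ corresponds to a substring $w$ with $\mathrm{ed}([a],w)<n$. Then some letter of $a$ is matched to an equal letter of $w$. That letter has more than $n$ and fewer than $4n$ letters of $w$ on each side. Hence $w$ contains one whole block $b\in\{\hat v_0,\hat v_1\}$ and otherwise only copies of $\#$. Erasing every $\#$ does not increase edit distance, so $\mathrm{ed}([a],w)\ge\mathrm{ed}(a,b)$.

Consequently, each of the $R_i$ pairs $[\hat u_0][\hat u_1]$ either costs at least $n$ or corresponds to two consecutive blocks of $\hat v$. When $R_i=1$, these blocks must be $\hat v_0,\hat v_1$ in this order. In every case the pair costs at least $B$. Thus $\mathrm{ed}(\hat u,\hat v)\ge R_iB$, which completes the induction. ∎

**Proof of Theorem 5.1:** Let $k=2^\ell$, and let $q$ be a power of two with $40\ell/\epsilon\le q<80\ell/\epsilon$. The players hold $a,b\in\{0,1\}^k$. View these as functions on $\{0,1\}^\ell$, with multilinear extensions $\tilde a,\tilde b$ over $\mathbb F_q$.

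The first part of the game tests the claim that the sum of $\tilde a\tilde b$ over $\{0,1\}^\ell$ is zero. The players keep additive shares of a claimed sum $\gamma$, both initially 0. Each of the $\ell$ variables is handled as follows.

The prover shares $p_0,p_1\in\mathbb F_q$ bit by bit. The players compute shares of $p_2=\gamma+p_1$. In characteristic two, the polynomial $P(t)=p_0+p_1t+p_2t^2$ then satisfies $P(0)+P(1)=\gamma$. Public rounds choose a value $t\in\mathbb F_q$ for the variable, and the players replace $\gamma$ by $P(t)$. Both computations are linear in the shares.

If the current claim is true, the prover keeps it true by sending the correct polynomial. If it is false, $P$ differs from the correct polynomial, so the next claim is true with probability at most $2/q$.

At the end, the first player holds the value $\xi_1$ of $\tilde a$ at the chosen point and a share $\gamma_1$. The second similarly holds $(\xi_2,\gamma_2)$. The final claim reads
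$$\xi_1\xi_2=\gamma_1+\gamma_2.\tag{5}$$
If $\langle a,b\rangle$ is even, the prover can ensure (5). If it is odd, (5) holds with probability at most $2\ell/q\le\epsilon/20$.

Relation (5) defines a connected bipartite graph $\Gamma$ with $q^3$ edges, the incidence graph of points and non-vertical lines in $\mathbb F_q^2$. The second part of the game measures distance in $\Gamma$.

Fix a path from a common root to each vertex, viewed as a binary vector indexed by edges. The prover shares an element of the binary cycle space of $\Gamma$, using a fixed basis. Each player adds their share to the path of their vertex. Public rounds choose a uniform edge, and both players output that coordinate.

The sum of the two vectors can be any edge set whose odd-degree vertices are exactly the players' two vertices. The smallest such set is a shortest path between them. So this part has value $1/q^3$ when (5) holds, and at least $3/q^3$ otherwise.

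The whole game has $h\le(3\ell+3)\log q+q^3=O_\epsilon(\ell^3)$ rounds. Apply Lemma 5.2 with $\delta=\epsilon/(20hq^3)$. We obtain strings $x_a,y_b$ of length $2^{O_\epsilon(\ell^6)}$, so we may take $\ell=\Theta_\epsilon(\log^{1/6}d)$ and $h=O(\sqrt{\log d})$. With $\Lambda=\lambda/q^3\in[1,d]$,
$$\mathrm{ed}(x_a,y_b)\le(1+\epsilon/20)\Lambda\quad\text{if }\langle a,b\rangle\text{ is even},$$
$$\mathrm{ed}(x_a,y_b)\ge3(1-\epsilon/20)\Lambda\quad\text{if }\langle a,b\rangle\text{ is odd}.$$

Let $\mu$ be the law of $y_b$ for uniform $b$. Write $A(a,b)=\langle F(x_a),G(y_b)\rangle$, so $|A|\le18d^2$. On even pairs, $A\le(1+\epsilon/20)\Lambda$. On odd pairs, apart from an $\eta$ fraction of all pairs, $A\ge(1+\epsilon/4)\Lambda$. Hence, for uniform $a,b$ and large $d$,
$$\mathbb E\Big[(-1)^{\langle a,b\rangle}\big((1+3\epsilon/20)\Lambda-A(a,b)\big)\Big]\ge\epsilon/10-O(\eta d^2)\ge\epsilon/20.$$

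The matrix $((-1)^{\langle a,b\rangle})$ has operator norm $2^{k/2}$. Applying this bound to the constant term and to each of the $K$ coordinates shows that the left side is at most $2^{-k/2}(2d+18d^2K)$. Thus $\log K\ge k/2-O_\epsilon(\log d)$, as required. ∎

## 6 Limits of lower bounds via expansion

Let $\mu$ be a distribution on $X$, and let $\omega$ be a distribution on pairs of strings in $X$, regarded as weighted edges. Write
$$\mathrm{avg}=\mathbb E_{x,y\sim\mu}\,\mathrm{ed}(x,y),\qquad\mathrm{len}=\mathbb E_{(x,y)\sim\omega}\,\mathrm{ed}(x,y).$$

**Edge expansion.** Suppose that every $Y\subseteq X$ cuts edges of total weight at least $\kappa\,\mu(Y)(1-\mu(Y))$, where $\kappa>0$. Every $l_1$ semimetric on $X$ is a nonnegative combination of cuts [DL97]. So every non-expanding map $g:X\to l_1$ satisfies
$$\mathbb E_{x,y\sim\mu}\|g(x)-g(y)\|_1\le2\,\mathrm{len}/\kappa.\tag{6}$$
The resulting distortion lower bound is $\kappa\cdot\mathrm{avg}/(2\,\mathrm{len})$. This is the method tried experimentally in [ADG+03].

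**Corollary 6.1.** *For all such $\mu$ and $\omega$, $\ \kappa\cdot\mathrm{avg}\le O(\log^2d)\cdot\mathrm{len}$.*

**Proof:** Take $f$ and $\alpha$ from Theorem 3.1 with $\eta=1/4$. Choose $x_0$ such that $g(x)=\mathrm{ed}(x,x_0)$ has mean at most $\mathrm{avg}$.

For each $x$, we have $\mathrm{ed}(x,y)\le\alpha\|f(x)-f(y)\|_1$ outside a set of $y$ of measure at most $1/4$. On that set, use $\mathrm{ed}(x,y)\le2g(x)+|g(x)-g(y)|$. Averaging, and applying (6) to both $f$ and $g$, gives
$$\mathrm{avg}\le\mathrm{avg}/2+2(\alpha+1)\,\mathrm{len}/\kappa.\qquad∎$$

**Eigenvalues.** For very strong expanders, the ratio of average distance to edge length is at most an absolute constant.

**Corollary 6.2.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds for large $d$. Let $H$ be a regular graph on at least two strings of $X$, with $\mu$ and $\omega$ uniform on its vertices and edges. If all eigenvalues of its normalized adjacency matrix, except the first, have absolute value at most $2^{-C_\epsilon\log^4d}$, then $\mathrm{avg}\le(3+\epsilon)\,\mathrm{len}$.*

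**Proof:** Apply Theorem 4.1 with $\epsilon/2$ and $\eta=d^{-3}$, and write $A(x,y)=\langle F(x),G(y)\rangle$. Since $|A|\le18d^2$, its mean over independent vertices is at least $\mathrm{avg}/(3+\epsilon/2)-19/d$. Its mean over randomly oriented edges is at most $\mathrm{len}$.

Choose $C_\epsilon$ so that the eigenvalue bound is at most $1/(Kd^3)$. For each coordinate $c$, the two means of $F(x)_cG(y)_c$ then differ by at most $18d^2/(Kd^3)$. Hence
$$\mathrm{len}\ge\mathrm{avg}/(3+\epsilon/2)-37/d.$$
The result follows because $\mathrm{avg}\ge1/2$. ∎

**Open questions.** For constant $\eta\le1/2$, the optimal factor in Theorem 3.1 lies between $\Omega(\log d)$ and $O(\log^2d)$, and we do not determine it. Our evaluation time is polynomial, not subquadratic. We also do not know whether the constant factor of Theorem 4.1 can be achieved by a single non-expanding map into a normed space of quasi-polynomial dimension.

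## A Proof of Lemma 3.2

**Proof:** The statement about supports is clear. We have $\|M(u)\|_1=\|u\|_p$, and $K\le2^p$ gives $\|w\|_\infty\le\|w\|_p\le2\|w\|_\infty$ for all $w\in\mathbb R^K$. This proves the norm bounds.

At $u\ne0$, the derivative of $M(u)_c$ in direction $w$ is
$$p\,\frac{u_c^{p-1}w_c}{\|u\|_p^{p-1}}-(p-1)\,\frac{u_c^p}{\|u\|_p^p}\,\partial_w\|u\|_p .$$
Sum the absolute values over $c$. By Hölder's inequality, the first terms contribute at most $p\|w\|_p$. Since $\big|\partial_w\|u\|_p\big|\le\|w\|_p$, the second terms contribute at most $(p-1)\|w\|_p$. The total is at most $4p\|w\|_\infty$.

Now integrate along the segment from $u$ to $v\ne u$. Both vectors are nonnegative, so the segment can meet zero only at an endpoint, where $M$ is continuous. ∎
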